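# Knowing How between Uncertainty and Omniscience: Completeness and a Classification of Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-agent logics of *knowing how* that lie between the uncertainty-based logic of Areces, Fervari, Saravia and Velázquez-Quesada and Wang's logic of labeled transition systems. We show that each of them is complete for a class of finite frames obtained by restricting the indistinguishability relation between plans. We then classify their satisfiability problems up to polynomial-time equivalence. Both endpoints are NP-complete. In between, the finitely axiomatizable logics with models of polynomially many states realize exactly the non-empty problems in NExpTime whose polynomial-time degree is closed under nondeterministic reductions. Without the bound on states, finitely axiomatizable logics are in N2ExpTime, and this bound is attained. In particular, a single axiom can make satisfiability $\Sigma^p_k$-complete for any $k\ge1$, and it is undecidable whether a given axiom keeps it in NP.

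## 1 Introduction

Epistemic logic [8] describes what an agent knows by recording which situations she cannot tell apart. Conditions on this relation correspond to principles of knowledge, and much is known about the resulting family of logics as a whole. For instance, satisfiability is PSpace-hard for every logic between K and S4 [15], and NP-complete for every consistent normal extension of K5 [12].

For *knowing how*, the basic system is due to Wang [20, 21]. Its formula $\mathsf{Kh}(\psi,\varphi)$ holds in a labeled transition system (LTS) when some plan is guaranteed to lead from the $\psi$-states to $\varphi$-states. Wang's agent is omniscient in two ways. She turns every global implication into an ability (axiom EMP), and she can chain any two matching abilities (axiom COMP). Areces, Fervari, Saravia and Velázquez-Quesada [3, 4] removed both idealizations by giving the agent an indistinguishability relation between plans. They axiomatized the resulting logic and asked which logics arise when the relation is restricted, and how these relate to Wang's.

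Earlier work treats individual systems. Satisfiability is NP-complete for the uncertainty-based logic [3]. For Wang's logic, it was placed in $\Sigma^p_2$ in [2] and recently shown to be NP-complete [1]. Variants of the modality are axiomatized in [17, 18], and model checking is studied in [7]. In view of [1, 3], one might expect the logics in between to be easy as well, like the extensions of K5.

This paper treats all of those logics at once. We find that they are uniformly well behaved semantically, but not computationally.

**Our contributions.** We work with one agent. Call a non-empty problem *∃-closed* if every problem that reduces to it in nondeterministic polynomial time also reduces to it in deterministic polynomial time.

1. Restricting indistinguishability yields exactly the normal extensions of the uncertainty-based logic, and finite frames suffice. Here a restriction may depend on the effects of the plans.
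2. Up to polynomial-time equivalence, the satisfiability problems of the logics between the two systems are exactly the ∃-closed problems.
3. The finitely axiomatizable ones that have models with polynomially many states give exactly the ∃-closed problems in NExpTime.
4. Every finitely axiomatizable one is in N2ExpTime. Every ∃-closed problem in N2ExpTime that absorbs conjunction with NExpTime problems is realized by such a logic.

For the realizations in (2)–(4), it suffices to weaken just one of EMP and COMP, and either will do.

The main difficulty lies in the upper bounds for (3). An axiom can force models to contain an exponentially long computation. But a formula can then inspect or overwrite parts of that computation, and this can be much harder than the problem we set out to encode. We store the computation so that polynomially many probes reveal nothing about it. The idea of permuting a 3-colouring comes from zero-knowledge proofs [10], and masking by group elements goes back to Kilian [13]. Zero-knowledge PCPs for NExpTime [11, 14] simulate the local views of an honest proof. We need to recognize the local views of *all* accepted proofs, so we give a direct construction. Theorems showing that a class of problems realizes all degrees in some range have precedents in constraint satisfaction [6, 9].

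**Outline.** Section 2 presents the two basic logics. Section 3 proves the general completeness theorem. Section 4 contains the complexity classification, and Section 5 discusses its limits.

## 2 Two logics of knowing how

**Syntax and semantics.** Fix denumerable sets of propositional variables and of basic actions. A *plan* is a finite sequence of actions.

**Definition 1.** Formulas are given by
$$\varphi ::= p \mid \neg\varphi \mid \varphi\vee\varphi \mid \mathsf{Kh}(\varphi,\varphi).$$
We put $\mathsf A\varphi:=\mathsf{Kh}(\neg\varphi,\bot)$ and $\mathsf E\varphi:=\neg\mathsf A\neg\varphi$.

**Definition 2 (Frames).** A *frame* is a triple $\langle W,R,S\rangle$. Here $W$ is a non-empty set of states, $R$ assigns a binary relation on $W$ to each action, and $S$ is a partition of a non-empty set of plans into indistinguishability classes. The frame is *ideal* if $S$ consists of the singletons of all plans.

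A plan is *strongly executable* at $w$ if every state reached from $w$ by a proper initial segment of the plan has a successor under the next action. For $a,b\subseteq W$, write $a\prec b$ if there is a class in $S$ all of whose plans are strongly executable at each state of $a$ and lead from $a$ only into $b$.

Given a valuation, truth sets $[\![\varphi]\!]$ are defined as usual for variables and Boolean connectives. The formula $\mathsf{Kh}(\psi,\varphi)$ is true everywhere if $[\![\psi]\!]\prec[\![\varphi]\!]$, and nowhere otherwise. A formula is *valid* on a frame if it is true everywhere under every valuation.

This is the semantics of [3], and on ideal frames it is Wang's. In both cases $\mathsf A$ is the universal modality.

**Axiomatization.** Let $\mathsf{L_U}$ be the set of theorems of the first block of Table 1, and $\mathsf{L_W}$ the set of theorems of both blocks.

| Block | Name | Axiom or rule |
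|---|---|---|
| 1 | TAUT, MP | propositional tautologies and modus ponens |
| | NECA | from $\varphi$ infer $\mathsf A\varphi$ |
| | DISTA | $\mathsf A(\varphi\to\psi)\to(\mathsf A\varphi\to\mathsf A\psi)$ |
| | TA | $\mathsf A\varphi\to\varphi$ |
| | 4KhA | $\mathsf{Kh}(\psi,\varphi)\to\mathsf A\mathsf{Kh}(\psi,\varphi)$ |
| | 5KhA | $\neg\mathsf{Kh}(\psi,\varphi)\to\mathsf A\neg\mathsf{Kh}(\psi,\varphi)$ |
| | KhE | $\mathsf E\psi\wedge\mathsf{Kh}(\psi,\varphi)\to\mathsf E\varphi$ |
| | KhA | $\mathsf A(\chi\to\psi)\wedge\mathsf{Kh}(\psi,\varphi)\wedge\mathsf A(\varphi\to\theta)\to\mathsf{Kh}(\chi,\theta)$ |
| 2 | EMP | $\mathsf A(\psi\to\varphi)\to\mathsf{Kh}(\psi,\varphi)$ |
| | COMP | $\mathsf{Kh}(\psi,\varphi)\wedge\mathsf{Kh}(\varphi,\chi)\to\mathsf{Kh}(\psi,\chi)$ |

*Table 1: The systems $\mathsf{L_U}$ and $\mathsf{L_W}$.*

**Theorem 1 ([1, 3, 20]).** *$\mathsf{L_U}$ is the set of formulas valid on all frames, and $\mathsf{L_W}$ is the set of formulas valid on all ideal frames. Satisfiability over ideal frames is in NP, and every formula satisfiable on an ideal frame is satisfiable on one with polynomially many states.*

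**Definition 3 (Logics).** A *logic* is a set of formulas that includes $\mathsf{L_U}$ and is closed under MP, NECA and uniform substitution. The least logic containing $\alpha$ is written $\mathsf{L_U}+\alpha$, and logics of this form are *finitely axiomatizable*. A logic $L$ is *in the interval* if $\mathsf{L_U}\subseteq L\subseteq\mathsf{L_W}$. We put $\mathrm{Sat}(L):=\{\varphi\mid\neg\varphi\notin L\}$.

## 3 Logics of restricted uncertainty

Truth on a frame depends only on the relation $\prec$, so we begin by describing the relations that can occur.

**Definition 4 (Ability structures).** An *ability structure* is a pair $\langle W,\prec\rangle$, with $W$ finite and non-empty and $\prec$ a binary relation on $2^W$, such that:

- (A1) $\varnothing\prec b$ for all $b$, and $a\prec\varnothing$ only if $a=\varnothing$;
- (A2) $a'\subseteq a\prec b\subseteq b'$ implies $a'\prec b'$.

Formulas are interpreted as before. An *$L$-structure* is an ability structure on which $L$ is valid.

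Every finite frame induces an ability structure. For the converse, fix for each finite $W$ an LTS $\mathcal U_W$ on $W$ in which every binary relation interprets some action.

**Proposition 1.** *Every ability structure $\langle W,\prec\rangle$ is induced by a frame consisting of $\mathcal U_W$ and a partition of the set of all plans.*

*Proof.* For each pair $a\prec b$ with $a\neq\varnothing$, choose an action interpreted as $a\times b$ and make it a singleton class. Put all other plans in one further class. That class contains an action with the empty relation, so it is strongly executable nowhere.

By (A1), the action chosen for $(a,b)$ is strongly executable exactly on $a$, and it leads from each state of $a$ to all of $b$. So for $a'\ne\varnothing$, some class works for $(a',b')$ iff $a'\subseteq a\prec b\subseteq b'$ for some $a,b$. By (A2), this means $a'\prec b'$. For $a'=\varnothing$, every class works. ∎

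The next argument rests on the local finiteness of Boolean algebras. It is familiar from region-based logics of space [5].

**Proposition 2.** *Let $L$ be a logic and let $\varphi\in\mathrm{Sat}(L)$ have $n$ variables. Then $\varphi$ is satisfiable on an $L$-structure with at most $2^n$ states.*

*Proof.* Take a maximal $L$-consistent set $\Gamma$ containing $\varphi$. Since $\mathsf A$-formulas are $\mathsf{Kh}$-formulas, $\mathsf A$ obeys the laws of S5.

For $v\in\{0,1\}^n$, let $\chi_v$ be the corresponding conjunction of literals, and for a set $a$ of such vectors let $\chi_a:=\bigvee_{v\in a}\chi_v$. Define
$$W:=\{v\mid\mathsf E\chi_v\in\Gamma\},\qquad a\prec b\ \text{ iff }\ \mathsf{Kh}(\chi_a,\chi_b)\in\Gamma .$$
S5 reasoning gives $\mathsf A\chi_W\in\Gamma$. It also gives that, for $a\subseteq W$, we have $\mathsf A\chi_a\in\Gamma$ only if $a=W$. Condition (A2) follows from KhA. Condition (A1) follows from $\mathsf A\top\in\Gamma$, KhA and KhE.

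Give $W$ its natural valuation. We claim that $\mathsf A(\psi\leftrightarrow\chi_{[\![\psi]\!]})\in\Gamma$ for each $\psi$ in the $n$ variables. The atomic and Boolean cases follow from $\mathsf A\chi_W\in\Gamma$. For the modal case, the induction hypothesis and KhA show that $\mathsf{Kh}(\psi,\theta)\in\Gamma$ iff $[\![\psi]\!]\prec[\![\theta]\!]$. Then 4KhA or 5KhA gives the claim.

By TA, the vector $v$ with $\chi_v\in\Gamma$ belongs to $W$, and by the claim it satisfies $\varphi$.

Finally, take $\alpha\in L$ and any valuation $V$ on $W$. Substituting $\chi_{V(p)}$ for each variable $p$ gives a formula $\alpha'\in L$. Hence $\mathsf A\alpha'\in\Gamma$, and the claim yields $[\![\alpha']\!]=W$. This set is the truth set of $\alpha$ under $V$. ∎

**Theorem 2.** *For a set $L$ of formulas, the following are equivalent.*

1. *$L$ is a logic.*
2. *$L$ is the set of formulas valid on some class of frames.*
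3. *$L$ is the set of formulas valid on some class of finite frames, each consisting of an LTS $\mathcal U_W$ and a partition of all plans.*

*Proof.* Propositions 1 and 2 show that (1) implies (3), and (3) trivially implies (2). To get (1) from (2), note that $\mathsf{L_U}$ is valid on all frames and that the three rules preserve validity on a frame. ∎

So every logic can be obtained from uncertainty alone, with no missing actions and no plans of which the agent is unaware.

**Remark 1.** A *universal condition* says that some Boolean combination of statements $a\prec b$ and $a=\varnothing$ holds for all values of its set variables, where $a,b$ are Boolean terms. Replacing these statements by $\mathsf{Kh}(a,b)$ and $\mathsf A\neg a$ gives an axiom that is valid exactly where the condition holds. So a class of ability structures defined by universal conditions is the class of $L$-structures for some logic $L$, which is finitely axiomatizable if there are finitely many conditions. By Proposition 2, $\mathrm{Sat}(L)$ is satisfiability over that class.

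In particular, EMP defines reflexivity of $\prec$ and COMP defines transitivity. The $\mathsf{L_W}$-structures are therefore those in which $\prec$ is a preorder.

## 4 Complexity

Problems are sets of binary words, and $\le$ denotes polynomial-time many-one reducibility. We write $X\equiv Y$ if $X\le Y\le X$. Following [16], we write $X\le_{\mathrm{NP}}Y$ if there is a nondeterministic polynomial-time machine such that $x\in X$ iff some run on $x$ outputs a member of $Y$. Runs may also abort. This relation is transitive.

**Definition 5.** A non-empty problem $Y$ is *∃-closed* if $X\le_{\mathrm{NP}}Y$ implies $X\le Y$. It *absorbs NExpTime* if $Z\times Y\le Y$ for every $Z\in\mathrm{NExpTime}$.

A logic $L$ has *small models* if every $\varphi\in\mathrm{Sat}(L)$ is satisfiable on an $L$-structure whose number of states is polynomial in $|\varphi|$.

Both properties of problems are invariant under $\equiv$.

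### 4.1 Necessary conditions

**Proposition 3.** *If $L$ is finitely axiomatizable, then $\mathrm{Sat}(L)\in\mathrm{N2ExpTime}$. If it also has small models, then $\mathrm{Sat}(L)\in\mathrm{NExpTime}$.*

*Proof.* Let $L=\mathsf{L_U}+\alpha$. Given $\varphi$, guess $W$, the table of $\prec$ and a valuation. Check (A1) and (A2), check that $\varphi$ holds somewhere, and check $\alpha$ under all valuations of its variables. This takes time $2^{O(|W|)}\cdot\mathrm{poly}(|\varphi|)$. By Proposition 2, it suffices to consider $|W|\le2^{|\varphi|}$. With small models, $|W|$ is polynomial. ∎

**Proposition 4.** *For every consistent logic $L$, the problem $\mathrm{Sat}(L)$ is ∃-closed.*

*Proof.* Suppose that $X\le_{\mathrm{NP}}\mathrm{Sat}(L)$. On input $x$, each output of the reduction can be written as a program with $r$ lines, where $r$ is polynomial in $|x|$. Each line either introduces a new variable or applies $\neg$, $\vee$ or $\mathsf{Kh}$ to earlier lines. The last line is the output formula.

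The Cook–Levin construction gives a propositional formula $\beta$ whose satisfying assignments describe the non-aborting runs. We may assume that it has variables $s_{i,\iota}$ saying that line $i$ of the output is the instruction $\iota$. Take fresh variables $q_1,\dots,q_r$ and form
$$\beta\ \wedge\ q_r\ \wedge\ \bigwedge_{i,\iota}\big(s_{i,\iota}\to\mathsf A(q_i\leftrightarrow\iota(\bar q))\big).$$
Here $\iota(\bar q)$ ranges over $\neg q_j$, $q_j\vee q_{j'}$ and $\mathsf{Kh}(q_j,q_{j'})$, for $j,j'<i$. This formula is satisfiable on a given structure iff some output is. By Proposition 2, we obtain $X\le\mathrm{Sat}(L)$. ∎

### 4.2 Weakening one axiom

For the converses, it is convenient to replace the monotone relation $\prec$ by an arbitrary property of sets.

**Definition 6 (Flagged sets).** A *flagged set* is a pair $\langle T,F\rangle$, where $T$ is finite and non-empty and $F$ is a family of non-empty proper subsets of $T$. Members of $F$ are called *flagged*.

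A *flag formula* is a Boolean combination of statements $t=\varnothing$ and $t\in F$, with $t$ a Boolean term in set variables. A set of flag formulas *defines* the class $\mathcal K$ of flagged sets in which they hold under all assignments. We write $\mathrm{Sat}(\mathcal K)$ for the set of flag formulas that hold in some member of $\mathcal K$ under some assignment. The class has *small models* if $|T|$ can always be taken polynomial in the length of the formula.

**Lemma 1 (Transfer).** *Let $\mathcal K\neq\varnothing$ be defined by a set $\Theta$ of flag formulas. There is a logic $L$ in the interval with*
$$\mathrm{Sat}(\mathcal K)\le\mathrm{Sat}(L)\le_{\mathrm{NP}}\mathrm{Sat}(\mathcal K).$$
*It can be chosen to contain COMP, or to contain EMP. If $\Theta$ is finite, then $L=\mathsf{L_U}+\alpha$ for some $\alpha$ computable from $\Theta$. If $\mathcal K$ has small models, so does $L$.*

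*Proof.* For $G\subseteq2^T$, write $t\lhd_Gt'$ if $t\subsetneq t'$ or $t=t'\in G$. This relation is transitive and satisfies (A2).

*Keeping COMP.* Let $\mathbf C(T,F):=\langle T,\lhd_{F\cup\{\varnothing\}}\rangle$. This is a transitive ability structure, and $T\not\prec T$.

Consider the class consisting of all preordered ability structures and all $\mathbf C(T,F)$ with $\langle T,F\rangle\in\mathcal K$. It is defined by transitivity together with the following requirement. If $c\not\prec c$ for some $c$, then:

- $W\not\prec W$;
- $a\subsetneq b$ implies $a\prec b$, and $a\prec b$ implies $a\subseteq b$;
- $\Theta$ holds when $t\in F$ is read as "$t\ne\varnothing$ and $t\prec t$".

These are universal conditions.

*Keeping EMP.* Let $\mathbf E(T,F)$ have the states $T\cup\{o,o'\}$, where $o,o'$ are new. Put $a\prec b$ iff either $a\subseteq b$, or
$$a\setminus b\in\{\{o\},\{o'\}\}\quad\text{and}\quad a\cap T\ \lhd_{F\cup\{T\}}\ b\cap T .$$
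Condition (A1) holds because $\varnothing\notin F\cup\{T\}$. Condition (A2) holds because shrinking $a$ and enlarging $b$ shrinks $a\setminus b$. The relation is reflexive. It is not transitive, since
$$T\cup\{o,o'\}\prec T\cup\{o'\}\prec T,\qquad T\cup\{o,o'\}\not\prec T.$$

Suppose that $a\prec b\prec c$ and $a\not\prec c$. By (A2), neither of the two steps is an inclusion. So the disjoint sets $a\setminus b$ and $b\setminus c$ are $\{o\}$ and $\{o'\}$ in some order. Thus any failure of transitivity identifies the two new points, whose roles are symmetric.

Consider the class consisting of all preordered ability structures and all $\mathbf E(T,F)$ with $\langle T,F\rangle\in\mathcal K$. It is defined by reflexivity together with the following requirement. Whenever $a\prec b\prec c$ and $a\not\prec c$:

- $a\setminus b$ and $b\setminus c$ are singletons $\{o\}$ and $\{o'\}$, and the set $T$ of remaining states is non-empty;
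- for $F:=\{t\subsetneq T\mid t\cup\{o\}\prec t\}$, the relation $\prec$ is given by the definition above and $\Theta$ holds in $\langle T,F\rangle$.

These conditions are universal too, since a non-empty set is a singleton iff no set splits it.

*The reductions.* In either case, let $L$ be the logic that Remark 1 associates with the class. It contains the chosen axiom. It lies in the interval because the class contains all preordered structures.

Given a flag formula, translate it using the reading of $F$ above. In the first case, conjoin $\neg\mathsf{Kh}(\top,\top)$. In the second case, conjoin $\mathsf{Kh}(p,q)\wedge\mathsf{Kh}(q,r)\wedge\neg\mathsf{Kh}(p,r)$ for fresh $p,q,r$, use these variables to name $o$ and $o'$, and relativize terms to $T$. This shows $\mathrm{Sat}(\mathcal K)\le\mathrm{Sat}(L)$.

Conversely, let $\varphi$ be given. Satisfiability on a preordered structure is in NP by Theorem 1, and a successful run of that test can output a fixed member of $\mathrm{Sat}(\mathcal K)$. For the other structures, guess the truth values of the $\mathsf{Kh}$-subformulas. In the second case, also guess the values of the variables at $o$ and $o'$. Each subformula then denotes a Boolean term on $T$, and its values at $o,o'$ are known. By the definition of $\prec$, the statement "the guesses are correct and $\varphi$ holds somewhere" is a flag formula of polynomial size. Output this formula.

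The last translation, together with Theorem 1, also transfers small models. ∎

### 4.3 Hiding a computation

The next lemma presents a NExpTime problem as a system of local constraints in which prescribing some of the values adds only an NP condition. Partial functions are given as lists.

**Lemma 2 (Hiding).** *Let $X\in\mathrm{NExpTime}$. There are a polynomial $\ell$, a deterministic polynomial-time oracle machine $M$ and a set $C\in\mathrm{NP}$ with the following properties. Let $\mathrm{Sol}(x)$ be the set of oracles $O:\{0,1\}^{\ell(|x|)}\to\{0,1\}$ such that $M^O(x,u)$ accepts for all $u\in\{0,1\}^{\ell(|x|)}$. Then:*

1. *$\mathrm{Sol}(x)\ne\varnothing$ iff $x\in X$;*
2. *a partial oracle $\rho$ extends to a member of $\mathrm{Sol}(x)$ iff $x\in X$ and $(x,\rho)\in C$.*

*Proof.* Succinct 3-colourability is NExpTime-complete [19]. So there are graphs $G_x$ on $\{0,1\}^d$, with $d$ a polynomial in $|x|$ and adjacency decidable in time polynomial in $|x|$, such that $x\in X$ iff $G_x$ is 3-colourable. Put $B:=2^d$.

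*The graphs.* Obtain $H$ by replacing each edge of $G_x$ by a path with $2B+1$ edges. Call the middle edge of each such path a *border*. For a vertex $z$ of $H$, its *owner* $\mathrm{own}(z)$ is the nearest vertex of $G_x$.

Owners change only across borders, and distinct borders are at distance at least $2B$. Therefore:

(∗) The vertices of a connected subgraph of $H$ with fewer than $B$ edges have either one owner, or two owners that are adjacent in $G_x$.

Let $K$ be the graph whose vertices are the pairs $(z,j)$, for $z$ in $H$ and $0\le j\le B$, together with an apex. Each level $j$ carries a copy of the edges of $H$. Vertical edges join $(z,j)$ to $(z,j+1)$, and $(z,B)$ to the apex. The *faces* of $K$ are the squares between consecutive copies of an edge of $H$, and the triangles formed by an edge of level $B$ with the apex.

*The constraints.* A *labelling* assigns a permutation $\lambda(s,t)$ of $\{1,2,3\}$ to each oriented edge of $K$, with $\lambda(t,s)=\lambda(s,t)^{-1}$. It also assigns a colour $\mathrm{col}(z)\in\{1,2,3\}$ to each vertex of $H$. It is *correct* if:

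- the product of the permutations around each face is the identity;
- for each edge $zz'$ of $H$, we have $\mathrm{col}(z)=\lambda((z,0),(z',0))(\mathrm{col}(z'))$ iff $zz'$ is not a border.

We claim that the correct labellings are exactly those of the form
$$\lambda(s,t)=g(s)g(t)^{-1},\qquad \mathrm{col}(z)=g(z,0)\big(\kappa(\mathrm{own}(z))\big),\tag{1}$$
where $g$ assigns permutations to the vertices of $K$ and $\kappa$ is a proper 3-colouring of $G_x$.

Labellings of this form are clearly correct. Conversely, given a correct labelling, let $g(s)$ be the product of the labels along the vertical path from $s$ to the apex. The first equation in (1) then holds on vertical edges. The faces propagate it to the other edges, from level $B$ downwards. Consequently, the map $z\mapsto g(z,0)^{-1}(\mathrm{col}(z))$ changes its value exactly across borders. So it equals $\kappa\circ\mathrm{own}$ for a proper colouring $\kappa$. This proves the claim.

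Vertices, edges and faces have names of $O(d)$ bits. Store each label in a constant number of oracle bits, at addresses of length $\ell=cd$ for a suitable constant $c$. Unused addresses are unconstrained. On input $(x,u)$, the machine $M$ checks the face, edge or vertex named by $u$, including the validity of the codes it reads. It accepts if $u$ names nothing. Part 1 follows from the claim.

*The set $C$.* If $\rho$ has at least $B$ entries, a whole oracle has only $B^c\le|\rho|^c$ bits. In this case put $(x,\rho)\in C$ iff $\rho$ extends to a member of $\mathrm{Sol}(x)$. This is an NP test, and part 2 holds.

Suppose that $\rho$ has fewer than $B$ entries. Call an edge of $K$ or a vertex of $H$ *touched* if $\rho$ fixes a bit of its label. Let $K_\rho$ be the subgraph of $K$ formed by the touched edges and the vertices $(z,0)$ with $z$ touched. For a component $Q$ of $K_\rho$, let $P_Q$ be the set of owners of the touched $z$ with $(z,0)\in Q$.

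If $P_Q\ne\varnothing$, then $Q$ meets level $0$ and has fewer than $B$ edges, so it avoids the apex. Its projection to $H$ is then connected. By (∗), $P_Q$ is a single vertex or a pair of adjacent vertices.

Put $(x,\rho)\in C$ iff there are a map $g$ on the vertices of $K_\rho$ and injections $\kappa_Q:P_Q\to\{1,2,3\}$ such that (1), with $\kappa_Q$ in place of $\kappa$ on $Q$, gives the touched items labels that agree with $\rho$. This is an NP test. If $\rho$ extends to a solution, the test succeeds by the claim.

Conversely, suppose that the test succeeds and $x\in X$. Take any proper colouring $\kappa$ of $G_x$. Both $\kappa$ and $\kappa_Q$ are injective on $P_Q$, so $\kappa_Q=h_Q\circ\kappa$ on $P_Q$ for some permutation $h_Q$. Put $g'(s):=g(s)h_Q$ for $s\in Q$, and let $g'$ be arbitrary outside $K_\rho$. The correct labelling given by $g'$ and $\kappa$ assigns the same labels as before to all touched items. Filling the unused addresses according to $\rho$ gives the required solution. ∎

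### 4.4 Running the verifier in a flagged set

Fix a non-empty $X\in\mathrm{NExpTime}$, and take $\ell,M,C$ from Lemma 2.

**The machine.** We implement $M$ with one head, which moves left or right at every step and never moves left of the first cell. Each cell carries a read-only letter from $\{0,1,\#\}$ and bits on several tracks: a read-only *guess* track, a *query* track and some work tracks. At each step, the machine receives the oracle's answer on the contents of the query track, which it may ignore.

The *input* of a word $w\in\{0,1,\#\}^*$ is its longest $\#$-free prefix $x$. The machine simulates $M^O(x,u)$, where $u$ consists of the first $\ell(|x|)$ guess bits. It uses an oracle answer only when the query track holds an address followed by zeros.

We make the timing depend on $|x|$ alone, by marking off a workspace and performing a fixed number of sweeps over it. Thus there is a polynomially bounded, polynomial-time computable function $\tau$, with $\tau(n)>\max(n,\ell(n))$, such that the machine enters its rejecting sink state at step $\tau(|x|)$ if $M$ rejects, and never otherwise. Call $w$ *long* if $|w|\ge\tau(|x|)$.

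**Anchors.** Flag formulas have no constants, so the flags themselves must mark out the parts of the encoding. Let $k\ge2$ be a constant, determined below.

**Definition 7.** An *anchor* is a chain $c_1\subsetneq\dots\subsetneq c_k$ of flagged sets such that $h:=T\setminus c_k$ is also flagged. It is *clean* if every flagged set other than $c_1,\dots,c_k,h$ includes $c_1\cup h$.

A clean anchor is the only anchor. Indeed, the only disjoint pairs of flagged sets are then the pairs $\{h,c_i\}$. In any anchor, the complement of the top set is disjoint from $k\geq2$ flagged sets. So that complement is $h$, and the chain is $c_1,\dots,c_k$.

We choose $k$ so that the non-empty sets $c_{i+1}\setminus c_i$ can be named as follows:

- a *track* $Z_j$ for each binary track of the machine, and two further tracks $Z_{\mathrm{clock}}$ and $Z_{\mathrm{head}}$;
- a *tag* for each of the symbols $\mathsf{Pre}$, $\mathsf{Orc}$, $\mathsf{Cell}_\delta$ (for each letter $\delta$) and $\mathsf{Conf}_q$ (for each machine state $q$);
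- a set $\Lambda$ and tags for $\mathsf{Split}_0,\mathsf{Split}_\#,\mathsf{In},\mathsf{Out}$, which are used only in Section 4.5.

Let $D$ be the union of the tracks. For a symbol $P$ and $a\subseteq D\cup\Lambda$, the *fact* $P(a)$ says that $c_1\cup h\cup\mathrm{tag}(P)\cup a$ is flagged. Different facts concern different sets. Flagging these sets keeps a clean anchor clean. In this subsection, all arguments are subsets of $D$.

**The tape.** A *prefix* is a set $s$ with $\mathsf{Pre}(s)$. A *cell* with letter $\delta$ is a set $e$ with $\mathsf{Cell}_\delta(e)$. A *step* is a pair $(s,e)$ in which $e$ is a cell disjoint from $s$, and both $s$ and $s\cup e$ are prefixes. We require:

- (T1) $\varnothing$ and $D$ are prefixes. Any two distinct prefixes are comparable under inclusion and differ on every track.
- (T2) Each cell is non-empty and has only one letter.
- (T3) If $(s,e)$ is a step, no prefix lies strictly between $s$ and $s\cup e$.

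It follows that each prefix starts at most one step and ends at most one step. The tape is *complete* if a sequence of steps leads from $\varnothing$ to $D$. In that case its cells $e_1,\dots,e_m$ spell a word $w$.

**Configurations.** A *configuration* is a pair $(q,a)$, with $q$ a machine state and $a\subseteq D$. It is *initial* if $q$ is the initial state and $a\subseteq Z_{\mathrm{guess}}$. It is *bad* if $q$ is the rejecting state and $Z_{\mathrm{clock}}\subseteq a$.

Suppose there are steps $(s,e)$ and $(t,f)$ such that $a$ agrees with $s$ on $Z_{\mathrm{clock}}$ and with $t$ on $Z_{\mathrm{head}}$. The machine then reads the letter of $f$. It reads bit $1$ on its track $j$ iff $f\cap Z_j\subseteq a$, and it receives answer $1$ iff $\mathsf{Orc}(a\cap Z_{\mathrm{query}})$. Its transition determines the *successor* $(q',a')$, where $q'$ is the new state and $a'$ is obtained from $a$ as follows.

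- On $Z_{\mathrm{clock}}$, the set $a'$ agrees with $s\cup e$.
- On each writable track $j$, the set $f\cap Z_j$ is added or removed according to the bit written.
- On $Z_{\mathrm{head}}$, the set $a'$ agrees with $t\cup f$ after a right move. After a left move it agrees with $t'$, where $(t',f')$ is the step ending at $t$.

If one of the required steps is missing, there is no successor. Under (T1)–(T3), successors are unique. The clock part grows strictly, so a run has at most as many configurations as there are prefixes. The guess part never changes. We require:

- (M1) $\mathsf{Conf}_q(a)$ holds for each initial $(q,a)$.
- (M2) If $\mathsf{Conf}_q(a)$ holds and $(q',a')$ is the successor of $(q,a)$, then $\mathsf{Conf}_{q'}(a')$ holds.
- (M3) $\mathsf{Conf}_q(a)$ fails for each bad $(q,a)$.

**Definition 8.** $\mathcal K_X$ is the class of flagged sets in which every anchor is clean and satisfies (T1)–(T3) and (M1)–(M3).

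Each requirement quantifies universally over a bounded number of sets, and the machine has finitely many transitions. So finitely many flag formulas define $\mathcal K_X$.

Suppose the tape is complete and spells a long word with input $x$. We then identify an address $b\in\{0,1\}^{\ell(|x|)}$ with the set $\bigcup_{b_i=1}(e_i\cap Z_{\mathrm{query}})$. In this way $\mathsf{Orc}$ determines an oracle $O$.

**Lemma 3.** *Assume (T1)–(T3). Some run from an initial configuration contains a bad configuration iff the tape is complete, its word is long, and $O\notin\mathrm{Sol}(x)$.*

*Proof.* In such a run, the clock starts at $\varnothing$ and advances along steps. By (T1), it fills $Z_{\mathrm{clock}}$ only at the prefix $D$. So a bad configuration can occur only if the tape is complete, and only after exactly $m$ steps.

On a complete tape, the run from an initial configuration with set $a$ reproduces the first $m$ steps of the machine on $w$. Its $i$th guess bit is $1$ iff $e_i\cap Z_{\mathrm{guess}}\subseteq a$. During these steps the head reads only the first $m$ cells. Every guess string occurs, since the sets $e_i\cap Z_{\mathrm{guess}}$ are non-empty and disjoint. The statement now follows from the timing of the machine. ∎

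**Lemma 4.** $X\le\mathrm{Sat}(\mathcal K_X)$.

*Proof.* Given $x$, let $m:=\tau(|x|)$ and $w:=x\#^{m-|x|}$. Write a flag formula saying that $c_1,\dots,c_k$ is an anchor and that $e_1,\dots,e_m$ are the cells of a complete tape spelling $w$. If it holds in a member of $\mathcal K_X$, then (M1)–(M3) and Lemma 3 give $O\in\mathrm{Sol}(x)$. Hence $x\in X$.

Conversely, let $O\in\mathrm{Sol}(x)$. Take one point for each of $c_1$, $h$, $\Lambda$ and the tags, and one point for each pair consisting of a cell and a track. Flag the anchor, the facts describing the tape and $O$, and the configurations reachable from initial ones. The anchor is clean, hence unique, and (M3) holds by Lemma 3. ∎

An arbitrary flag formula may describe an incomplete tape, assert configurations that no proper run reaches, or deny configurations. We now show that none of this makes the problem harder.

**Definition 9 (Diagrams and certificates).** A *diagram* $\langle T,F^+,F^-\rangle$ consists of a finite non-empty set $T$ and two disjoint lists of subsets of $T$, where the members of $F^+$ are non-empty and proper. A *completion* is a family $F\supseteq F^+$, disjoint from $F^-$, with $\langle T,F\rangle\in\mathcal K_X$.

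If $F^+$ contains no anchor, the diagram has the empty *certificate*. Otherwise fix an anchor in $F^+$. Relative to it, $F^+$ *asserts* some facts and $F^-$ *denies* others. The *tape of the diagram* consists of the asserted prefixes and cells, together with the prefixes $\varnothing$ and $D$. The *seeds* are:

- the asserted configurations;
- for each denied configuration $(q,a)$, the initial configuration with set $a\cap Z_{\mathrm{guess}}$.

A *certificate* is then a partial function $\rho$ from subsets of $Z_{\mathrm{query}}$ to $\{0,1\}$ satisfying the following conditions. Runs are computed using $\rho$ and the tape of the diagram.

- (C1) The anchor is clean in $F^+$, the tape satisfies (T1)–(T3), and neither $\mathsf{Pre}(\varnothing)$ nor $\mathsf{Pre}(D)$ is denied.
- (C2) $\rho$ agrees with the asserted and denied $\mathsf{Orc}$-facts on subsets of $Z_{\mathrm{query}}$. Its domain consists of these subsets and the query parts of the configurations on runs from seeds.
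- (C3) No run from a seed contains a bad or denied configuration.
- (C4) If the tape is complete and spells a long word with input $x$, then $x\in X$ and $(x,\rho_0)\in C$, where $\rho_0$ is the restriction of $\rho$ to addresses.

A diagram with $N$ entries has at most $N$ seeds and $N+2$ prefixes. So a certificate has $O(N^2)$ entries. It can be guessed and checked in nondeterministic polynomial time, apart from the single question whether $x\in X$.

**Lemma 5.** *A diagram has a completion iff it has a certificate. In that case, it has a completion that adds to $F^+$ only $\mathsf{Pre}(\varnothing)$, $\mathsf{Pre}(D)$, and $\mathsf{Orc}$- and $\mathsf{Conf}$-facts.*

*Proof.* If $F^+$ contains no anchor, then $F^+$ is itself a completion. So assume that it contains one.

(⇒) Let $F$ be a completion. The anchor is an anchor of $F$, and the tape of the diagram is part of the tape of $F$. This gives (C1).

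Let $\rho$ be the restriction of $\mathsf{Orc}$ in $F$ to the domain required by (C2). Every step of the diagram is a step of $F$, with the same letter. So each run from a seed is an initial segment of the corresponding run in $F$. By (M1) and (M2), all its configurations are flagged in $F$, and (C3) follows.

If the tape of the diagram is complete and its word is long, then $F$ has a complete tape with the same cells. By Lemma 3, its oracle belongs to $\mathrm{Sol}(x)$. This oracle extends $\rho_0$, so Lemma 2 gives (C4).

(⇐) Extend $\rho$ to all subsets of $Z_{\mathrm{query}}$. If the tape is complete and its word is long, do this so that the resulting oracle lies in $\mathrm{Sol}(x)$. This is possible by (C4) and Lemma 2. Add to $F^+$ the prefixes $\varnothing$ and $D$, the $\mathsf{Orc}$-facts with value $1$, and all configurations on runs from seeds or from initial configurations.

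The anchor remains clean and is therefore unique. Conditions (T1)–(T3), (M1) and (M2) hold. Condition (M3) follows from (C3) and Lemma 3.

It remains to see that no denied fact was added. For prefixes and $\mathsf{Orc}$-facts, this follows from (C1) and (C2). A denied configuration $(q,a)$ is not on a run from a seed, by (C3). If it were on a run from an initial configuration, that configuration would have the set $a\cap Z_{\mathrm{guess}}$, because the guess part never changes. It would thus be a seed, which is impossible. ∎

**Proposition 5.** *$\mathcal K_X$ has small models, and $X\le\mathrm{Sat}(\mathcal K_X)\le_{\mathrm{NP}}X$.*

*Proof.* The first reduction is Lemma 4. Suppose that a flag formula $\gamma$ holds in $\langle T,F\rangle\in\mathcal K_X$ under some assignment. The values of the terms tested for membership in $F$ form a diagram. It has a completion, and therefore a certificate.

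Let $\mathcal G$ consist of $T$ and the values of the terms in $\gamma$. If the diagram has an anchor, add the sets named by the anchor, the prefixes and cells of the diagram, the sets of the denied configurations and of the configurations on runs from seeds, and the domain of $\rho$. The size of $\mathcal G$ is polynomial in $|\gamma|$.

Checking the certificate involves $T$ only through equations between Boolean terms in at most $r$ members of $\mathcal G$, for a constant $r$ that depends on the machine. This covers the tests for anchors and cleanliness, the decoding of facts, (T1)–(T3), and the existence and value of successors. It also covers the recognition of addresses, which is done one cell at a time.

Form $T'\subseteq T$ by selecting one point from each non-empty intersection of at most $r$ sets that are members of $\mathcal G$ or complements of members. Then $|T'|$ is polynomial. Restriction to $T'$ preserves both the truth and the falsity of all the equations above. Hence the restricted diagram has a certificate, with the same $x$ and $\rho_0$ if (C4) applies. By Lemma 5, it has a completion. In that completion, the restricted assignment gives each atom of $\gamma$ its original truth value. This proves that $\mathcal K_X$ has small models.

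For the second reduction, guess a set $T$ of polynomial size, an assignment and a diagram that make $\gamma$ true, and guess a certificate. Perform every check except $x\in X$. Output $x$ if (C4) applies, and a fixed member of $X$ otherwise. Correctness follows from Lemma 5 and the small model property. ∎

**Proposition 6.** *For every non-empty problem $X$, there is a non-empty class $\mathcal K$, defined by a possibly infinite set of flag formulas, with $X\le\mathrm{Sat}(\mathcal K)\le_{\mathrm{NP}}X$.*

*Proof.* Repeat the construction with a machine $M$ that always accepts, and let $C$ contain all pairs. For each long word $w$ whose input is not in $X$, add a flag formula saying that no anchor has a complete tape spelling $w$.

In Lemma 4 and in the forward direction of Lemma 5, these formulas now supply the conclusion $x\in X$. The completion built in Lemma 5 has the tape of the diagram, so it satisfies them by (C4). The rest of the argument is unchanged. ∎

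### 4.5 Exponentially long tapes

If we give up small models, a short formula can force a tape of exponential length.

**Proposition 7.** *Let $Y\in\mathrm{N2ExpTime}$ be non-empty. There are a non-empty class $\mathcal K'$, defined by finitely many flag formulas, and a problem $Z\in\mathrm{NExpTime}$ such that $Y\le\mathrm{Sat}(\mathcal K')\le_{\mathrm{NP}}Z\times Y$.*

*Proof.* Choose a polynomial $\nu(n)>n$ such that $Y\in\mathrm{NTime}(2^{2^{\nu(n)}})$, and put $\mathrm{pad}(y):=y\,1\,0^{2^{\nu(|y|)}}$. Let $X$ contain all words except the words $\mathrm{pad}(y)$ with $y\notin Y$. Then $X\in\mathrm{NExpTime}$.

For $e\subseteq D$ and $\mu\subseteq\Lambda$, write $P(e,\mu)$ for $P(e\cup\mu)$. Let $\mathcal K'$ consist of the members of $\mathcal K_X$ in which every anchor also satisfies the following rules, for $\delta\in\{0,\#\}$.

- (S1) If $\mathsf{Split}_\delta(e,\mu)$, $\mathsf{In}(g,\mu)$ and $\mathsf{Out}(g,\mu')$, then $\mathsf{Split}_\delta(e\cap g,\mu')$ and $\mathsf{Split}_\delta(e\setminus g,\mu')$.
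- (S2) If $\mathsf{Split}_\delta(e,\mu)$, $\mathsf{In}(g,\mu)$, $\mathsf{Pre}(s)$, $\mathsf{Pre}(s\cup e)$ and $s\cap e=\varnothing$, then $\mathsf{Pre}(s\cup(e\cap g))$.
- (S3) If $\mathsf{Split}_\delta(e,\varnothing)$, then $\mathsf{Cell}_\delta(e)$.

*Lower bound.* Given $y$, let $n_0:=\nu(|y|)$. Choose $n_1\ge n_0$, polynomial in $|y|$, with $2^{n_1}\ge\tau(|\mathrm{pad}(y)|)$. Write a flag formula that describes an anchor and states the following, with $\mu_0=\varnothing$.

- $D$ is partitioned into cells spelling $y1$, followed by two blocks $b_0$ and $b_\#$. All initial unions of this list are prefixes.
- $\mathsf{Split}_0(b_0,\mu_{n_0})$ and $\mathsf{Split}_\#(b_\#,\mu_{n_1})$.
- $\mathsf{In}(g_i,\mu_i)$ and $\mathsf{Out}(g_i,\mu_{i-1})$, for $1\le i\le n_1$.

Consider a member of $\mathcal K'$ satisfying this formula. Suppose that $\mathsf{Split}_\delta(e,\mu_i)$ holds and that $s$ and $s\cup e$ are prefixes with $s\cap e=\varnothing$. Then $2^i$ steps with letter $\delta$ lead from $s$ to $s\cup e$. This follows by induction on $i$, using (S3) for the base and (S1) and (S2) for the step. So the tape is complete and spells the long word $\mathrm{pad}(y)\#^{2^{n_1}}$. By Lemmas 2 and 3, $\mathrm{pad}(y)\in X$, that is, $y\in Y$.

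Conversely, let $y\in Y$. Build the flagged set of Lemma 4 for this word, but give $\Lambda$ exactly $n_1$ points, and let $\mu_i$ consist of the first $i$ of them. Number the cells of each block from $0$. Let $g_i$ be the union of the cells in the two blocks whose $i$th least significant binary digit is $0$.

Flag the listed $\mathsf{In}$- and $\mathsf{Out}$-facts. Flag $\mathsf{Split}_\delta(e,\mu_i)$ whenever $e$ is the union of $2^i$ consecutive cells of $b_\delta$, starting at a multiple of $2^i$. The sets $g_i$ are distinct, and for $i\geq1$ the set $e\cap g_i$ is the first half of such an $e$. Hence (S1)–(S3) hold.

*Upper bound.* Let $\gamma$ have $n$ variables. If it is satisfiable in $\mathcal K'$, then it is satisfiable there with $|T|\le2^n$. To see this, identify the points that no variable separates, and keep the flags of the sets that are unions of the resulting classes. Universal statements are preserved by this operation.

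Guess such a $T$, an assignment and a diagram with $N\le|\gamma|$ entries that make $\gamma$ true. If $F^+$ contains no anchor, then $\langle T,F^+\rangle\in\mathcal K'$ and we accept. Otherwise add the prefixes $\varnothing$ and $D$, and close $F^+$ under (S1)–(S3). Abort if a denied fact or two incomparable prefixes appear.

The first argument of a derived $\mathsf{Split}$-fact is an intersection of first arguments occurring in the diagram and their complements. Its second argument occurs in the diagram. So there are $2^{O(N)}$ such facts, and equally few cells. There are at most $|T|+1$ prefixes. The closure therefore takes exponential time.

The original diagram extends to a member of $\mathcal K'$ iff this procedure does not abort and the enlarged diagram has a completion in $\mathcal K_X$. Indeed, any extension in $\mathcal K'$ contains the closure. In the other direction, the completion from Lemma 5 adds only $\mathsf{Orc}$- and $\mathsf{Conf}$-facts to the enlarged diagram, so it still satisfies (S1)–(S3).

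Now guess and check a certificate in exponential time. At most one question "$x\in X$" remains, with $|x|\le|T|\le2^n$. If $x$ is not of the form $\mathrm{pad}(y)$, the answer is yes. Otherwise $|y|<n$, and the question is whether $y\in Y$.

Let $Z$ contain the pairs $(\gamma,y)$ such that some run ends with the question $y\in Y$, where runs that accept outright ask about a fixed member of $Y$. Then $Z\in\mathrm{NExpTime}$. Guessing $y$ and outputting $((\gamma,y),y)$ gives $\mathrm{Sat}(\mathcal K')\le_{\mathrm{NP}}Z\times Y$. ∎

### 4.6 The classification

**Theorem 3.** *Let $Y$ be a non-empty problem.*

1. *$Y\equiv\mathrm{Sat}(L)$ for some logic $L$ in the interval iff $Y$ is ∃-closed.*
2. *$Y\equiv\mathrm{Sat}(L)$ for some finitely axiomatizable $L$ in the interval with small models iff $Y$ is ∃-closed and belongs to NExpTime.*
3. *Suppose that $Y$ absorbs NExpTime. Then $Y\equiv\mathrm{Sat}(L)$ for some finitely axiomatizable $L$ in the interval iff $Y$ is ∃-closed and belongs to N2ExpTime.*

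*In each case, $L$ can be chosen to contain a prescribed one of EMP and COMP.*

*Proof.* The conditions are necessary by Propositions 3 and 4. For sufficiency, take the class $\mathcal K$ provided for $Y$ by Proposition 6, 5 or 7, respectively. Lemma 1 gives a logic of the required kind with
$$Y\le\mathrm{Sat}(\mathcal K)\le\mathrm{Sat}(L)\le_{\mathrm{NP}}\mathrm{Sat}(\mathcal K)\le_{\mathrm{NP}}Y.$$
In case 3, the last reduction uses $Z\times Y\le Y$. Since $Y$ is ∃-closed, we conclude that $\mathrm{Sat}(L)\le Y$. ∎

**Corollary 1.** *For each of the classes*
$$\Sigma^p_k\ (k\ge1),\ \ \mathrm{PSpace},\ \ \mathrm{ExpTime},\ \ \mathrm{NExpTime},\ \ \mathrm{ExpSpace},\ \ \mathrm{2ExpTime},\ \ \mathrm{N2ExpTime},$$
*there is an $\alpha\in\mathsf{L_W}$ such that $\mathrm{Sat}(\mathsf{L_U}+\alpha)$ is complete for that class. No logic has a $\Pi^p_k$-complete satisfiability problem, for any $k\geq1$, unless the polynomial hierarchy collapses. The interval contains continuum many logics.*

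*Proof.* Each listed class is closed under $\le_{\mathrm{NP}}$, so its complete problems are ∃-closed. The last three classes include NExpTime and are closed under intersection, so their complete problems absorb NExpTime. Theorem 3 therefore applies.

Every $\Sigma^p_{k+1}$ problem $\le_{\mathrm{NP}}$-reduces to any $\Pi^p_k$-complete problem. So the second statement follows from Proposition 4.

Finally, by Proposition 6 and Lemma 1, every non-empty problem reduces to $\mathrm{Sat}(L)$ for some $L$ in the interval. Only countably many problems reduce to any one of these. ∎

The search in Proposition 3 is effective in $\alpha$, so one can decide whether a given axiom yields Wang's logic. One cannot decide whether it yields an easy logic.

**Corollary 2.** *Given $\alpha\in\mathsf{L_W}$, it is undecidable whether $\mathrm{Sat}(\mathsf{L_U}+\alpha)\in\mathrm{NP}$.*

*Proof.* Fix a NExpTime-complete problem $X_0$. Given a Turing machine $P$, let $X$ consist of $X_0$ and all words $x$ such that $P$ does not halt on the empty input within $|x|$ steps. From $P$ we can compute a time-bounded nondeterministic machine for $X$. The constructions of Lemma 2, Definition 8 and Lemma 1 are effective, so we can compute an $\alpha\in\mathsf{L_W}$ with
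$$X\le\mathrm{Sat}(\mathsf{L_U}+\alpha)\le_{\mathrm{NP}}X.$$
If $P$ never halts, then $X$ contains all words, and satisfiability is in NP. If $P$ halts, then $X$ differs finitely from $X_0$. Satisfiability is then NExpTime-hard, and so it lies outside NP by the nondeterministic time hierarchy theorem. ∎

## 5 Final Remarks

We have described the logics that arise from restricting indistinguishability between plans. They are all the normal extensions of the uncertainty-based logic, and each is complete for finite frames. Between that logic and Wang's, the NP-completeness of the endpoints places no limit on complexity beyond the general ones of Section 4.1, in the cases covered by Theorem 3. Weakening only one of the two omniscience axioms already produces the whole range.

The axioms used for the converses were designed to encode computations, and we do not propose them as principles of knowing how. They show that no complexity dichotomy holds for all finitely axiomatizable logics in the interval, and that any effective criterion for membership in NP must be incomplete.

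**Future work.** First, Theorem 3 leaves one case open. For finitely axiomatizable logics without small models, we have not determined which ∃-closed problems occur among those in N2ExpTime that neither belong to NExpTime nor absorb it.

Second, our classes of frames may constrain indistinguishability in terms of the effects of plans. We have not characterized the logics that arise from conditions on the partition of plans alone.

Finally, our axioms use disjunction freely. A natural next step is to ask for the corresponding classification for Horn axioms, which express closure principles for abilities.
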